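\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,booktabs,bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\PI}{\ensuremath{(\mathrm{PI}_\alpha)}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}

\title{Stability Decay from Mixtures of Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-degree algorithm learns noise-stable functions whenever noise quickly destroys everything orthogonal to the low-degree polynomials. Chandrasekaran, Gaitonde, Moitra and Vasilyan recently proved such decay far beyond product distributions. Under a pinned Poincar\'e inequality with constant $\alpha$, they obtain a rate of order $r^\alpha$ at degree $r$. The rate improves to order $r$ for bounded-degree graphical models and for bounded-width or mean-field Ising models. Their proof controls a curvature term along a localization process, with a separate estimate for each family.

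We give a short, self-contained proof of all parts of this theorem. A local-to-global recursion yields decay at constant noise. We then compare the model with a \emph{mixture of product distributions}, for which Jensen's inequality carries decay from one noise level to all smaller ones. This removes the three curvature estimates. It also replaces the width and mean-field hypotheses by a weaker one, a bound on the operator norm of the interactions.
\end{abstract}

\section{Introduction}

Since the work of Linial, Mansour and Nisan~\cite{LMN93}, a standard way to learn a class of Boolean functions has been to approximate its members by low-degree polynomials. Klivans, O'Donnell and Servedio~\cite{KOS04} obtained such approximations from noise stability, and Kalai, Klivans, Mansour and Servedio~\cite{KKMS08} showed that they suffice for agnostic learning. The link between stability and degree is the following fact about product distributions:
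\begin{center}
\parbox{0.8\textwidth}{\centering\emph{A function with no component of degree below $r$ keeps at most a $\rho^r$ fraction of its energy when each coordinate is seen with probability $\rho$.}}
\end{center}
With a Fourier basis this takes one line. Graphical models come with no such basis.

Chandrasekaran, Gaitonde, Moitra and Vasilyan~\cite{CGMV26} showed that a version of this fact nevertheless holds at high temperature. Let $X\sim\mu$ take values in $\{\pm1\}^n$, and let $R_\rho\subseteq[n]$ contain each coordinate independently with probability $\rho$. The noise operator $T_{\rho,\mu}$ keeps $X_{R_\rho}$ and redraws the rest from its conditional law. Its quadratic form is the \emph{stability}
\[
\Stab_{\rho,\mu}(g)=\langle g,T_{\rho,\mu}g\rangle_\mu=\E_{R_\rho}\E_X\big[\E[g(X)\mid X_{R_\rho}]^2\big].
\]

\begin{definition}[$(c,\beta)$-decay~\cite{CGMV26}]
Write $\mathcal P_r$ for the polynomials of degree less than $r$. We say that $\mu$ has $(c,\beta)$-decay if
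\[
\Stab_{\rho,\mu}(g)\le\rho^{cr^\beta}\,\E_\mu[g^2]
\]
whenever $r\ge1$ is an integer, $0<\rho<1$, and $g\perp\mathcal P_r$ in $L^2(\mu)$.
\end{definition}

Their hypothesis is that the Glauber dynamics keeps its spectral gap under conditioning:
\begin{center}
\parbox{0.9\textwidth}{\textbf{\PI{} Pinned Poincar\'e.} \emph{Let $0<\alpha\le1$. If $\nu$ is obtained from $\mu$ by fixing feasible values outside a set $F$, then $\alpha\Var_\nu(f)\le\sum_{i\in F}\E_\nu[\Var_\nu(f\mid X_{F\setminus\{i\}})]$ for all $f$.}}
\end{center}
Their main theorem, which underlies their learning algorithms for circuits, halfspaces and monotone functions, is the following.

\begin{theorem}[Exponential decay under noise, {\cite[Theorem 1.2]{CGMV26}}]\label{thm:main}
Let $\mu$ satisfy \PI.
\begin{enumerate}
\item[(i)] Then $\mu$ has $(c,\alpha)$-decay, with $c>0$ depending only on $\alpha$.
\item[(ii)] If $\mu$ is Markov on a graph of maximum degree $\Delta$, then it has $(c,1)$-decay, with $c>0$ depending only on $\alpha$ and $\Delta$.
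\item[(iii)] If $\mu$ is a bounded-width or mean-field Ising model, then it has $(c,1)$-decay, with $c>0$ depending only on $\alpha$ and the width or mean-field parameters.
\end{enumerate}
\end{theorem}

In this work, we give a simpler proof of Theorem~\ref{thm:main}. Its three parts are proved as Theorems~\ref{thm:pi}, \ref{thm:bd} and~\ref{thm:ising}. The hardest steps of the original proof concern $\rho$ close to $1$, where each family of models needs its own estimate to cancel a singularity in a differential inequality. We avoid those estimates through one observation:
\begin{center}
\emph{For a mixture of products, decay at one noise level implies decay at every smaller noise level.}
\end{center}
Table~\ref{tab:compare} shows what this saves. Our proof uses no result of~\cite{CGMV26} as a black box. Beyond elementary probability, it needs only the Fourier expansion under a product distribution.

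\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{0.16\linewidth}p{0.46\linewidth}p{0.32\linewidth}@{}}
\toprule
Step & In \cite{CGMV26} & Here\\
\midrule
Constant noise & Bochner identity for the second derivative, change of measure, asymptotics at infinite time (\S5.1) & One Cauchy--Schwarz recursion on the number of visible coordinates\\
Bounded degree & Refined covariance bound, two-site decoupling, change of measure, optimized cutoff time (\S10.1) & Jensen, with a greedy random independent set\\
Bounded width & Weighted covariance inequality, proved from Hubbard--Stratonovich, Gaussian Poincar\'e and a Gaussian shift lemma; then decoupling (\S10.2, \S10.4) & Jensen, with Hubbard--Stratonovich\\
Mean field & The same inequality, plus submatrix norm bounds under a tilted measure (\S10.2) & Same proof as bounded width\\
\bottomrule
\end{tabular}
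\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

The argument also gives more. Part (iii) holds for every Ising model that satisfies \PI{} and whose interaction matrix $A$ has bounded operator norm. In particular, the spectral condition $\lambda_{\max}(A)-\lambda_{\min}(A)\le1-\varepsilon$ gives $\beta=1$. For this class, \cite[Table 2]{CGMV26} gives only the exponent of part (i).

Theorem~\ref{thm:main} leaves the value of $c$ unspecified, and our values differ from those computed in \cite[Theorems 5.6, 5.11 and 5.12]{CGMV26}. In part (i), ours is slightly better. In part (ii), it has the same power of $\Delta$ but is worse by a factor depending on $\alpha$. For width $B$, both values are $e^{-O_\alpha(1+B)}$, and theirs has the better implied constant. For mean-field models, the dependence on the interaction strength improves from doubly to singly exponential.

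\subsubsection*{AI Methodology}
This paper, including its proofs, was written by an AI model. Section~\ref{sec:related} identifies the ideas that it takes from earlier work.

\section{Technical Overview}

Fix a unit vector $g\perp\mathcal P_r$ and write $S(\rho)=\Stab_{\rho,\mu}(g)$ and $\eta=1/\alpha-1$. We first explain how the degree controls $S$ at constant noise, and then how to reach small noise.

\subsection{Where does the degree enter?}

Let $a_k$ be the mean squared norm of the best predictor of $g$ from $k$ random coordinates. Fewer than $r$ coordinates predict nothing. So at the first $k$ with $a_k>0$, the growth rate $k(1-a_{k-1}/a_k)$ equals $k$, which is at least $r$. Cauchy--Schwarz shows that each further coordinate lowers this rate only slightly. The outcome is
\[
\rho S'(\rho)/S(\rho)\ge r(1-\rho)^\eta .
\]
This is linear in $r$ at any fixed noise level $1-\rho$, and it quickly gives part (i). However, it degenerates as $\rho\to1$.

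\subsection{Why is one noise level enough?}

Suppose that some side information $Z$ makes the coordinates of $X$ independent, and let $M(\rho)$ be the stability of $g$ for an observer who also sees $Z$. Extra information helps, so $S\le M$. Moreover, $M$ is a polynomial with nonnegative coefficients that sum to $1$. By Jensen's inequality, the single bound $M(1/2)\le2^{-cr}$ then gives $M(\rho)\le\rho^{cr}$ for all $\rho\ge1/2$.

We cannot get that bound from Fourier analysis, since conditioning on $Z$ may give $g$ low-degree components. Instead, we choose $Z$ so that $M(1/2)\le S(1-\kappa)$ for a constant $\kappa>0$, and use decay at constant noise. For Ising models, $Z$ is a Gaussian observation of $X$. For bounded-degree models, $Z$ reveals all spins outside a random independent set.

\section{Further Related Work}\label{sec:related}

\noindent\textbf{Decay and Localization.}
The closest work is~\cite{CGMV26}, which builds on the localization schemes of Chen and Eldan~\cite{CE22} and the monotonicity of Rayleigh quotients due to Klartag and Putterman~\cite{KP23}. Bizeul and Klartag~\cite{BK26} treat the strongly log-concave analogue. We reuse and reprove several things from~\cite{CGMV26}. Lemma~\ref{lem:pi} underlies their Lemmas 5.7 and 5.9, the statement of Proposition~\ref{prop:rate} is their Corollary 5.8, and we deduce part (i) from these as they do. The simulation of the Hubbard--Stratonovich observation~\cite{Hub59,BB19} by erasures is their Theorem 7.3. They apply it to noise sensitivity and to circuits, after decay has been established. The new steps here are to derive decay itself from such a comparison (Lemma~\ref{lem:mixture}) and to construct one for bounded-degree models (Section~\ref{sec:bd}).

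\medskip
\noindent\textbf{Local-to-Global Arguments.}
The recursion in Proposition~\ref{prop:rate} is the argument of Kaufman and Oppenheim~\cite{KO20} and Alev and Lau~\cite{AL20}, run on one function and started at its first nonzero level. It is a discrete counterpart of the Bochner computation in~\cite{CGMV26}. Gotlib and Kaufman~\cite{GK22} also study functions orthogonal to the low levels of a complex. The local input is spectral independence~\cite{ALO20}, which Anari, Jain, Koehler, Pham and Vuong~\cite{AJKPV24} derived from a spectral gap. Enlarging the ground set to pass from subsets of fixed size to independent sampling is in the spirit of~\cite{CFYZ21}.

\medskip
\noindent\textbf{Independent Sets and Rounding.}
Reductions from random blocks to independent sets appear in entropy factorization, where they use small connected components~\cite{BCCPSV22}. In that setting, Guo and Pan~\cite{GP26} also compare an observation that has product posteriors with independent erasures. Our construction instead borrows from pipage rounding of multilinear extensions~\cite{AS04,CCPV11}, and from the percolation idea of paying for a local change with a small increase in density~\cite{AG91}.

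\section{Useful Definitions}

From now on, $\mu$ satisfies \PI{} and $\eta=1/\alpha-1$. We do not assume that $\mu$ has full support. Norms and inner products of functions are taken in $L^2(\mu)$. We fix $r\ge1$ and $g\perp\mathcal P_r$, normalized so that $\|g\|=1$, and abbreviate $V\cup\{i\}$ and $V\setminus\{i\}$ by $V+i$ and $V-i$.

Let $f_V=\E[f\mid X_V]$ denote the orthogonal projection of $f$ onto the functions of $x_V$, and put
\[
w(V)=\|g_V\|^2,\qquad d_i(V)=w(V)-w(V-i),\qquad S(\rho)=\E\,w(R_\rho)=\Stab_{\rho,\mu}(g).
\]
For $T\subseteq V$ we have $\langle g_V,g_T\rangle=w(T)$ and $\|g_V-g_T\|^2=w(V)-w(T)$, so $w$ is nondecreasing. If $|V|<r$, then $g_V\in\mathcal P_r$ and therefore $w(V)=\langle g,g_V\rangle=0$. Thus $S(0)=0$, $S(1)=1$ and $S(\rho)\ge\rho^n$. Differentiating in one inclusion probability at a time gives the Margulis--Russo formula
\begin{equation}\label{eq:russo}
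\rho S'(\rho)=\E\sum_i d_i(R_\rho).
\end{equation}

\section{Stability Decay under Pinned Poincar\'e}

In this section, we prove part (i) of Theorem~\ref{thm:main}, together with the bound at constant noise that the other parts need.

\begin{theorem}[General distributions]\label{thm:pi}
Every distribution satisfying \PI{} has $(2\alpha/5,\alpha)$-decay.
\end{theorem}

The hypothesis enters the paper only through the following two inequalities.

\begin{lemma}\label{lem:pi}
For all $F\subseteq V\subseteq[n]$ and $T\subseteq[n]$,
\begin{align}
w(V)-w(V\setminus F)&\le\frac1\alpha\sum_{i\in F}d_i(V),\label{eq:erase}\\
\sum_{\substack{i,j\notin T\\ i\ne j}}\big(\langle g_{T+i},g_{T+j}\rangle-w(T)\big)&\le\eta\sum_{i\notin T}\big(w(T+i)-w(T)\big).\label{eq:reveal}
\end{align}
\end{lemma}

\begin{proof}
Average \PI{} over the value of $X_T$. Since $f_{[n]-i}$ is the closest function to $f$ that ignores $x_i$, we get
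\[
\|f-f_T\|^2\le\frac1\alpha\sum_{i\notin T}\|f-f^i\|^2\qquad\text{whenever each $f^i$ ignores $x_i$.}
\]
For \eqref{eq:erase}, take $T=V\setminus F$, $f=g_V$ and $f^i=g_{V-i}$. For \eqref{eq:reveal}, let $e_i=g_{T+i}-g_T$ and take $f=\sum_{i\notin T}e_i$ and $f^i=f-e_i$. Then $f_T=0$, and expanding $\|f\|^2$ gives $\sum_{i\ne j}\langle e_i,e_j\rangle\le\eta\sum_i\|e_i\|^2$, which is \eqref{eq:reveal}.
\end{proof}

\begin{proposition}\label{prop:rate}
For $0<\rho<1$, we have $\rho S'(\rho)\ge r(1-\rho)^\eta S(\rho)$. Consequently, for $0<\rho\le1$ and $0<\delta<1$,
\begin{equation}\label{eq:coarse}
S((1-\delta)\rho)\le\exp\big(-\alpha r\delta^{1/\alpha}\big)\,S(\rho).
\end{equation}
\end{proposition}

\begin{proof}
Pad $X$ with constant coordinates until there are $N$ in total. This preserves \PI, and $g_V$ depends only on $V\cap[n]$. Let $V_k$ be a uniform $k$-subset of $[N]$ and let $a_k=\E\,w(V_k)$. The first index $k_0$ with $a_{k_0}>0$ satisfies $r\le k_0\le n$. For $k\ge k_0$, define
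\[
\varphi_k=k\Big(1-\frac{a_{k-1}}{a_k}\Big)=\frac{\E\sum_i d_i(V_k)}{\E\,w(V_k)},\qquad\text{so that }\varphi_{k_0}=k_0\ge r.
\]

Fix $k_0\le k<N$ and set $\gamma=\eta/(N-k)$. Let $V=V_{k+1}$, and let $i,j$ be uniform distinct elements of $V$. Then $T=V-i-j$ is a uniform $(k-1)$-set, and $i,j$ are uniform distinct elements among the $N-k+1$ outside it. So \eqref{eq:reveal} gives
\[
\E\langle g_{V-i},g_{V-j}\rangle\le a_{k-1}+\gamma(a_k-a_{k-1})=a_k\Big(1-\frac{(1-\gamma)\varphi_k}{k}\Big).
\]
The average $u=\frac1{k+1}\sum_{l\in V}g_{V-l}$ satisfies $\E\langle g_V,u\rangle=a_k$. By Cauchy--Schwarz,
\[
\frac{a_k^2}{a_{k+1}}\le\E\|u\|^2=\frac{a_k+k\,\E\langle g_{V-i},g_{V-j}\rangle}{k+1}\le a_k\Big(1-\frac{(1-\gamma)\varphi_k}{k+1}\Big).
\]
Dividing by $a_k$ and rearranging gives $\varphi_{k+1}\ge(1-\gamma)\varphi_k$.

Now take $K=\lfloor\rho N\rfloor$ and let $N\to\infty$. The factors below are eventually positive, so
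\[
\varphi_K\ge r\prod_{k=k_0}^{K-1}\Big(1-\frac{\eta}{N-k}\Big)\longrightarrow r(1-\rho)^\eta.
\]
Since $V_K\cap[n]$ converges in law to $R_\rho$, formula \eqref{eq:russo} shows that $\varphi_K\to\rho S'(\rho)/S(\rho)$. This proves the first claim. Integrating it gives the second:
\[
\log\frac{S(\rho)}{S((1-\delta)\rho)}\ge r\int_{1-\delta}^1(1-\rho t)^\eta\,\frac{\mathrm dt}{t}\ge r\int_{1-\delta}^1(1-t)^\eta\,\mathrm dt=\alpha r\delta^{1/\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
Let $\delta=\min\{1,(\alpha r)^{-\alpha}\}$. Then $S((1-\delta)\rho)\le S(\rho)/e$, by \eqref{eq:coarse} if $\delta<1$ and because $S(0)=0$ otherwise. Apply \eqref{eq:erase} to $V=R_\rho$, with $F$ containing each element of $V$ independently with probability $\delta$. Taking expectations and using \eqref{eq:russo},
\[
(1-1/e)\,S(\rho)\le S(\rho)-S((1-\delta)\rho)\le\frac\delta\alpha\,\rho S'(\rho).
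\]
As $\alpha^\alpha\ge e^{-1/e}$, it follows that $\rho S'(\rho)/S(\rho)\ge(1-1/e)\,\alpha(\alpha r)^\alpha\ge\frac25\alpha r^\alpha$. Integrating $S'/S$ from $\rho$ to $1$ gives $S(\rho)\le\rho^{2\alpha r^\alpha/5}$.
\end{proof}

\section{Improved Decay from Mixtures of Products}

Let $Z$ be a random variable such that the conditional law $\mu_Z$ of $X$ given $Z$ is a product distribution. With $R_\rho$ independent of $(X,Z)$, define
\[
M(\rho)=\E_Z\Stab_{\rho,\mu_Z}(g)=\E\big[\E[g(X)\mid Z,R_\rho,X_{R_\rho}]^2\big].
\]
Both remaining parts of Theorem~\ref{thm:main} follow from the next lemma, by a suitable choice of $Z$.

\begin{lemma}[One noise level suffices]\label{lem:mixture}
Let $0<2\kappa\le\theta\le1$, and suppose that
\[
\text{\textup{(a)}}\quad S(1-\theta t)\le M(1-t)\ \text{ for }0\le t\le1,\qquad\qquad\text{\textup{(b)}}\quad M(1/2)\le S(1-\kappa).
\]
Then $S(\rho)\le\rho^{cr}$ for all $0<\rho<1$, where $c=\alpha\kappa^{1/\alpha}/\theta$.
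\end{lemma}

\begin{proof}
For a product distribution $\nu$, the Fourier expansion in its nonconstant coordinates gives $\Stab_{\rho,\nu}(g)=\sum_U\rho^{|U|}\widehat g_\nu(U)^2$ (see \cite[Chapter 8]{OD14}). Hence $M(\rho)=\sum_km_k\rho^k$, where $m_k\ge0$ and $\sum_km_k=\|g\|^2=1$.

By (b) and \eqref{eq:coarse}, we have $M(1/2)\le e^{-\theta cr}\le2^{-\theta cr}$. For $0\le t\le1/2$, write $1-t=2^{-b}$ with $0\le b\le1$. Then (a), the concavity of $x\mapsto x^b$, and Bernoulli's inequality give
\[
S(1-\theta t)\le\sum_km_k(2^{-k})^b\le M(1/2)^b\le(1-t)^{\theta cr}\le(1-\theta t)^{cr}.
\]
This covers all $\rho\ge1-\kappa$. On $(0,1-\kappa]$, Proposition~\ref{prop:rate} gives $\rho S'/S\ge r\kappa^\eta\ge cr$. So $S(\rho)/\rho^{cr}$ is nondecreasing there, and it is at most $1$ at the right endpoint.
\end{proof}

\subsection{Bounded Degree}\label{sec:bd}

\noindent\textbf{$(\mathrm{BD}_\Delta)$ Bounded degree.} There is a graph on $[n]$ with degrees at most $\Delta$ such that, given the spins of its neighbors, each $X_i$ is independent of the vector of all remaining spins.

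\begin{theorem}[Bounded-degree models]\label{thm:bd}
If $\mu$ satisfies \PI{} and $(\mathrm{BD}_\Delta)$ with $\Delta\ge1$, then it has $(c,1)$-decay with
\[
c=\frac{\alpha^2}{4}\Big(\frac{\alpha^2}{16\Delta}\Big)^{1/\alpha-1}.
\]
\end{theorem}

For $p\in[0,1]^n$, let $\Psi(p)=\E\,w([n]\setminus F)$, where $F$ contains each $j$ independently with probability $p_j$. This function is affine and nonincreasing in each $p_j$. We will round a constant vector of erasure probabilities to one supported on an independent set, without increasing $\Psi$ on average. Each step chooses between a vertex and its neighbors.

\begin{lemma}[One rounding step]\label{lem:round}
Let $\theta=\alpha/(4\Delta)$. Suppose that $i\notin\Gamma$, $|\Gamma|\le\Delta$, and $p_j\le\alpha\theta/2$ for all $j\in\Gamma+i$. Let $p^+$ and $p^-$ agree with $p$ outside $\Gamma+i$, and set
\[
p^+_i=\tfrac12,\quad p^+_j=0,\qquad\qquad p^-_i=0,\quad p^-_j=p_j+\theta^2\qquad(j\in\Gamma).
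\]
Then $\theta\Psi(p^+)+(1-\theta)\Psi(p^-)\le\Psi(p)$.
\end{lemma}

\begin{proof}
Condition on the set of erased coordinates outside $\Gamma+i$, which has the same law in all three cases. Let $V$ be its complement in $[n]$, and write $d_j=d_j(V)$. Let $\ell(s,q)$ be the expected drop in $w$ when, starting from $V$, we independently erase $i$ with probability $s$ and each $j\in\Gamma$ with probability $q_j$. Using that $\ell$ is affine in $s$, and then \eqref{eq:erase},
\begin{align*}
\ell(p_i,p_\Gamma)&=\theta\,\ell(p_i/\theta,p_\Gamma)+(1-\theta)\,\ell(0,p_\Gamma)\\
&\le\frac\theta2\,d_i+\frac{\theta^2}2\sum_{j\in\Gamma}d_j+(1-\theta)\,\ell(0,p_\Gamma).
\end{align*}
The first term on the last line equals $\theta\,\ell(\frac12,0)$. It remains to bound the other two by $(1-\theta)\,\ell(0,p^-_\Gamma)$.

The derivative of $\ell(0,q)$ in $q_j$ is the expected additional drop from erasing $j$. This drop is nonnegative, and it equals $d_j$ when nothing else in $\Gamma$ is erased. On the segment from $p_\Gamma$ to $p^-_\Gamma$ all entries are at most $\theta$, so the derivative is at least $(1-\Delta\theta)d_j\ge\frac34d_j$. Since also $1-\theta\ge\frac34$,
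\[
(1-\theta)\big(\ell(0,p^-_\Gamma)-\ell(0,p_\Gamma)\big)\ge\frac{9\theta^2}{16}\sum_{j\in\Gamma}d_j\ge\frac{\theta^2}2\sum_{j\in\Gamma}d_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bd}]
Let $\theta=\alpha/(4\Delta)$ and $\kappa=\alpha\theta/4$. Give each vertex a coin that lands heads with probability $\theta$, independently of the other coins and of $X$. Start with $p=(\kappa,\dots,\kappa)$ and all vertices active, and visit the vertices in order. At an active vertex $i$, let $\Gamma$ be its set of active neighbors and look at its coin:
\begin{itemize}
\item on heads, replace $p$ by $p^+$ and deactivate $\Gamma+i$;
\item on tails, replace $p$ by $p^-$ and deactivate $i$.
\end{itemize}
An active vertex $j$ has received at most $\Delta$ increments, so $p_j\le\kappa+\Delta\theta^2=\alpha\theta/2$. Thus Lemma~\ref{lem:round} applies at every step. We end with $p=\frac12\mathbf 1_I$, where $I$ is an independent set contained in the set $C$ of vertices whose coins show heads.

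Take $Z=(I,X_{[n]\setminus I})$. It reveals all neighbors of $I$, so given $Z$, each spin in $I$ is independent of the vector of the others. Hence $\mu_Z$ is a product, and $M(1-t)=\E\,\Psi(t\mathbf 1_I)$. The inclusion $I\subseteq C$ and Lemma~\ref{lem:round} give, respectively,
\[
M(1-t)\ge\E\,\Psi(t\mathbf 1_C)=S(1-\theta t),\qquad\qquad M(1/2)\le\Psi(\kappa,\dots,\kappa)=S(1-\kappa).
\]
Lemma~\ref{lem:mixture} now applies, and $\alpha\kappa^{1/\alpha}/\theta$ is the stated constant.
\end{proof}

\subsection{High-Temperature Ising Models}

An Ising model is a distribution $\mu(x)\propto\exp(\frac12x^\top Ax+\bm h^\top x)$ with $A$ symmetric. The diagonal of $A$ does not affect $\mu$. Part (iii) of Theorem~\ref{thm:main} assumes one of two conditions.

\medskip
\noindent\textbf{$(\mathrm{BW}_B)$ Bounded width.} Every row satisfies $\sum_{j\ne i}|A_{ij}|\le B$.

\medskip
\noindent\textbf{$(\mathrm{MF}_{\omega,L})$ Mean field.} Every nonempty $F\subseteq[n]$ satisfies $\opnorm{A_{F,F}}\le\omega((|F|-1)/n)$, where $\omega$ is concave and nondecreasing on $[0,1]$, $\omega(0)=0$, and $\int_0^1\omega(s)\,\mathrm ds/s=L<\infty$.

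\medskip
The first condition gives $\opnorm A\le B$ once the diagonal is set to zero. The second gives $\opnorm A\le\omega(1)$ by taking $F=[n]$. So the following theorem covers both. Here $\Phi$ is the standard normal distribution function.

\begin{theorem}[Ising models of bounded operator norm]\label{thm:ising}
If an Ising model satisfies \PI{} and $\opnorm A\le\lambda$ for some $\lambda>0$, then it has $(c,1)$-decay with $c=\alpha\,\Phi(-\sqrt{2\lambda})^{1/\alpha}$.
\end{theorem}

\begin{proof}
We use the coupling of \cite[Theorem 7.3]{CGMV26}. Let $J=A+\lambda\Id$ and $Q=(J/(2\lambda))^{1/2}$, so that $0\preceq Q\preceq\Id$. With standard Gaussian vectors $G,G'$ independent of each other and of $X$, set
\[
Y=\sqrt{2\lambda}\,X+G,\qquad\qquad Z=QY+(\Id-Q^2)^{1/2}G'.
\]
Given $X=x$, the law of $Z$ is $\mathcal N(J^{1/2}x,\Id)$. Since $x^\top(J-A)x=\lambda n$ on the cube, Bayes' rule gives
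\[
\mu_Z(x)\propto\mu(x)\exp\big(-\tfrac12|Z-J^{1/2}x|^2\big)\propto\exp\big((\bm h+J^{1/2}Z)^\top x\big),
\]
which is a product. We apply Lemma~\ref{lem:mixture} with $\theta=1$ and $\kappa=\Phi(-\sqrt{2\lambda})<1/2$. Condition (a) holds because more conditioning cannot decrease the second moment of a conditional expectation.

For (b), the minimum of the two densities of $\mathcal N(\pm\sqrt{2\lambda},1)$ has integral $2\kappa$. We may therefore write them as $2\kappa q+(1-2\kappa)q_{\pm1}$ for probability densities $q,q_{+1},q_{-1}$. To generate $Y$, draw a set $W$ distributed as $R_{1-2\kappa}$, independently of $X$. Then sample $Y_i$ from $q_{X_i}$ for $i\in W$ and from $q$ for $i\notin W$, all independently. In this way $Z$ is a function of $(W,X_W)$ and of independent randomness $\xi$.

Let $R=R_{1/2}$ be independent of all this. The triple $(Z,R,X_R)$ is a function of $(\xi,W,R,X_{W\cup R})$, and the conditional expectation of $g(X)$ given the latter is $g_{W\cup R}$. The set $W\cup R$ omits each coordinate independently with probability $\kappa$. Hence $M(1/2)\le\E\,w(W\cup R)=S(1-\kappa)$.
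\end{proof}

This completes the proof of Theorem~\ref{thm:main}. In the degenerate cases one may take $c=1$: for $\alpha=1$ by Proposition~\ref{prop:rate}, and for $\Delta=0$ or $A=0$ because $\mu$ is a product.

Finally, we justify the claim in the introduction about the spectral condition. Eldan, Koehler and Zeitouni~\cite{EKZ22} proved that an Ising model with $0\preceq A\preceq(1-\varepsilon)\Id$ and any external field satisfies $\varepsilon\Var(f)\le\sum_i\E\Var(f\mid X_{[n]-i})$ for all $f$. If $\lambda_{\max}(A)-\lambda_{\min}(A)\le1-\varepsilon$, a diagonal shift puts $A$ and all its principal submatrices in this range. Pinning changes only the field on the free spins, so \PI{} holds with $\alpha=\varepsilon$. Theorem~\ref{thm:ising} with $\lambda=1$ then gives $(c,1)$-decay with $c=\varepsilon\,\Phi(-\sqrt2)^{1/\varepsilon}$.

\begin{thebibliography}{CGMV26}
\small

\bibitem[AG91]{AG91} M.~Aizenman and G.~Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. \emph{J. Stat. Phys.}, 63, 1991.

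\bibitem[AJK$^+$24]{AJKPV24} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. In \emph{SODA}, 2024.

\bibitem[AL20]{AL20} V.~L. Alev and L.~C. Lau. Improved analysis of higher order random walks and applications. In \emph{STOC}, 2020.

\bibitem[ALO20]{ALO20} N.~Anari, K.~Liu, and S.~Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In \emph{FOCS}, 2020.

\bibitem[AS04]{AS04} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 8, 2004.

\bibitem[BB19]{BB19} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 276, 2019.

\bibitem[BCC$^+$22]{BCCPSV22} A.~Blanca, P.~Caputo, Z.~Chen, D.~Parisi, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. In \emph{SODA}, 2022.

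\bibitem[BK26]{BK26} P.~Bizeul and B.~Klartag. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

\bibitem[CCPV11]{CCPV11} G.~C\u{a}linescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40, 2011.

\bibitem[CE22]{CE22} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022.

\bibitem[CFYZ21]{CFYZ21} X.~Chen, W.~Feng, Y.~Yin, and X.~Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. In \emph{FOCS}, 2021.

\bibitem[CGMV26]{CGMV26} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109v2, 2026.

\bibitem[EKZ22]{EKZ22} R.~Eldan, F.~Koehler, and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182, 2022.

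\bibitem[GK22]{GK22} R.~Gotlib and T.~Kaufman. Fine grained analysis of high dimensional random walks. arXiv:2208.03241.

\bibitem[GP26]{GP26} H.~Guo and C.~Pan. Degree-free block factorization of entropy from spectral independence. arXiv:2612.46366.

\bibitem[Hub59]{Hub59} J.~Hubbard. Calculation of partition functions. \emph{Phys. Rev. Lett.}, 3, 1959.

\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 37, 2008.

\bibitem[KO20]{KO20} T.~Kaufman and I.~Oppenheim. High order random walks: beyond spectral gap. \emph{Combinatorica}, 40, 2020.

\bibitem[KOS04]{KOS04} A.~Klivans, R.~O'Donnell, and R.~Servedio. Learning intersections and thresholds of halfspaces. \emph{J. Comput. Syst. Sci.}, 68, 2004.

\bibitem[KP23]{KP23} B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.}, 32, 2023.

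\bibitem[LMN93]{LMN93} N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM}, 40, 1993.

\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\end{thebibliography}
\end{document}
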